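\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\OTD}{\Omega_{\mathrm{TD}}}
\newcommand{\OLS}{\Omega_{\mathrm{LS}}}

\title{Off-policy Learning with Eligibility Traces and Random Features:\\ Sharp Width Laws for Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-policy temporal difference learning can diverge with linear features, but it has been observed to behave well when the features are random. We determine how many random features TD($\lambda$), LSPE($\lambda$) and FPKF($\lambda$) need in order to converge with a small weight decay $\eta$, whatever the number of states. For \emph{arbitrary} bounded random features, such as Fourier features or sigmoid units, a number of order $\eta^{-3/2}$ suffices as soon as the infinite-width algorithm is stable with a bounded gain. This exponent is sharp, whereas regression only needs the exponent $1$. For features that are \emph{independent across states}, the sharp order is $\eta^{-1}$, for every Markov Decision Process and every mismatch between the policies. In that case we bound the worst-case probability of instability from both sides, with or without weight decay. With at least twice as many states as features, it vanishes exactly when the behavior distribution, read as a spectrum, satisfies the condition for benign overfitting. We also prove that off-policy FPKF($\lambda$) converges under the same condition as LSPE($\lambda$), as conjectured by Geist and Scherrer.
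\end{abstract}

\section{Introduction}
\label{sec:intro}

We study the linear approximation of the value function of a target policy from a trajectory generated by another policy. In this \emph{off-policy} setting, the simplest algorithms may diverge \citep{baird,tvr}. \citet{geist} compared eight algorithms with eligibility traces on problems with randomly drawn features. TD($\lambda$) and LSPE($\lambda$), which need a stability condition, were among the best and never diverged. They concluded that this condition seems mild in practice. \citet{schmitt} later made a related conjecture for random problems.

Worst-case theory does not account for this. One can force stability with a weight decay $\eta$ \citep{zyw}, but for worst-case features of unit norm $\eta$ must be of constant order, and the solution may then be useless \citep{manek}. Orthogonal features are stable \citep{wu}, but one needs as many of them as there are states. The analyses of random features by \citet{ghavamzadeh} and \citet{brellmann} are on-policy, where the expected updates are always stable.

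The natural question is how large the number $p$ of random features, or \emph{width}, must be for a given $\eta$. In regression, $p$ of order $\eta^{-1}\log(1/\eta)$ is enough to reproduce the infinite-width method \citep{bach,rudi}. These proofs rely on a self-adjoint operator on $L^2$ of the data distribution. Off-policy, the Bellman operator is not self-adjoint, and its norm on that space can be arbitrarily large. One can still approximate the kernel uniformly, as in \citet{rahimi}, which asks for $p$ of order $\eta^{-2}\log N$ with $N$ states.

\begin{table}[tbh]
\centering
\begin{tabular}{c||c|c|c}
features & uniform approximation & sufficient (new) & necessary (new)\\ \hline\hline
arbitrary, bounded gain & $\eta^{-2}\log N$ & $\eta^{-3/2}$ (Th.~\ref{th:gen}) & $\eta^{-3/2}$ (Th.~\ref{th:genlow})\\ \hline
independent across states & $\eta^{-2}\log N$ & $\eta^{-1}$ (Th.~\ref{th:ind}) & $\eta^{-1}$ (Th.~\ref{th:indlow})
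\end{tabular}
\caption{Order of the width beyond which off-policy learning is stable with high probability, for fixed discount factor, trace parameter and confidence.}
\label{tab:summary}
\end{table}

Our first contribution is to find the right exponents, given in Table~\ref{tab:summary}. The exponent $3/2$ separates off-policy learning from regression, even when the infinite-width algorithm is the tabular one. Our second contribution is a finer result for independent features, which also covers $\eta=0$. The worst-case probability of instability is then governed by a single functional $\tau$ of the behavior distribution, the one that governs benign overfitting in regression \citep{bartlett,zhou}.

Section~\ref{sec:background} recalls the algorithms and reduces their convergence to a question about determinants. Section~\ref{sec:general} treats arbitrary features and Section~\ref{sec:independent} treats independent ones. Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

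\section{Background}
\label{sec:background}

Consider a finite Markov Decision Process (MDP) with $N$ states and discount factor $\gamma\in(0,1)$. The target policy $\pi$ has transition matrix $P$ and value function $V^\pi$. The behavior policy $\pi_0$ induces an irreducible chain with stationary distribution $\mu$, and $\pi_0(a|s)>0$ whenever $\pi(a|s)>0$. Let $D=\diag(\mu)$. For $\lambda\in[0,1]$, the linear part of the Bellman operator with traces is
\[
B=(1-\lambda)\gamma P(I-\lambda\gamma P)^{-1}.
\]
This matrix is nonnegative, with row sums $\beta=\frac{\gamma(1-\lambda)}{1-\lambda\gamma}$. We write
\[
h=\frac1{1-\beta}=\frac{1-\lambda\gamma}{1-\gamma},\qquad M_w=D(I-wB)\ \text{ for } w\in\CC,\qquad M=M_1 .
\]
The feature matrix $\Phi\in\R^{N\times p}$ has rows $\phi(s)^T$. For a weight decay $\eta\ge0$, let
\[
A=\eta I+\Phi^TM\Phi,\qquad \Sigma=\eta I+\Phi^TD\Phi,\qquad b=\Phi^TMV^\pi .
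\]

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the supremum norm and the matrix norm it induces. For a random scalar or matrix, $\|X\|_{L^q}=(\E\|X\|_F^q)^{1/q}$. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

\paragraph{Algorithms.}
Let $(s_i,a_i,r_i)_{i\ge1}$ be a trajectory of $\pi_0$, with rewards $r_i=r(s_i,a_i)$. Put $\phi_i=\phi(s_i)$, $\rho_i=\pi(a_i|s_i)/\pi_0(a_i|s_i)$ and $\Delta\phi_i=\phi_i-\gamma\rho_i\phi_{i+1}$. The traces start from zero and satisfy
\[
z_i=\gamma\lambda\rho_{i-1}z_{i-1}+\phi_i,\qquad Z_i=\gamma\lambda\rho_{i-1}Z_{i-1}+\phi_i\theta_{i-1}^T .
\]
Let $u_i(\theta)=z_i(\rho_ir_i-\Delta\phi_i^T\theta)-\eta\theta$ and $N_i=(N_0^{-1}+\sum_{j\le i}(\phi_j\phi_j^T+\eta I))^{-1}$, with $N_0\succ0$. The updates are
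\begin{align*}
\text{TD}(\lambda):&\quad \theta_i=\theta_{i-1}+\alpha_iu_i(\theta_{i-1}),\quad\text{where } i\alpha_i\to\alpha\in(0,\infty),\\
\text{LSPE}(\lambda):&\quad \theta_i=\theta_{i-1}+N_i\textstyle\sum_{j\le i}u_j(\theta_{i-1}),\\
\text{FPKF}(\lambda):&\quad \theta_i=\theta_{i-1}+N_i(z_i\rho_ir_i-Z_i\Delta\phi_i-\eta\theta_{i-1}).
\end{align*}
For $\eta=0$ these are the algorithms described by \citet{geist}.

\paragraph{Stability.}
Let $\Omega=\{(\zeta,w)\in\CC^2:\re\zeta\ge\eta,\ |w|\le1\}$. We say that $\Phi$ is \emph{stable on} a closed set $\mathcal Z\subset\Omega$ if
\[
\det(\zeta I+\Phi^TM_w\Phi)\ne0\qquad\text{for all }(\zeta,w)\in\mathcal Z .
\]
Stability on $\OTD=\Omega\cap\{w=1\}$ means that the eigenvalues of $A$ have positive real parts. Stability on $\OLS=\Omega\cap\{\zeta=\eta\}$ means that $\Sigma$ is invertible and that $I-\Sigma^{-1}A$ has spectral radius smaller than $1$.

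\begin{proposition}\label{prop:conv}
If $\Phi$ is stable on $\OTD$, then TD($\lambda$) converges almost surely to $\theta^*=A^{-1}b$. If $\Phi$ is stable on $\OLS$, then so do LSPE($\lambda$) and FPKF($\lambda$).
\end{proposition}

The proof is in Appendix~\ref{app:conv}. The statements on LSPE($\lambda$) and TD($\lambda$) are essentially known \citep{yu,geist,liu}. The statement on FPKF($\lambda$) proves the conjecture of \citet[Sec.~3.3]{geist}, in the sense that the condition for LSPE($\lambda$) yields convergence to the same limit. The traces may have unbounded variance.

We call $\Phi$ \emph{unstable} if $\det A<0$. Then $\Sigma\succ0$, and both $A$ and $\Sigma^{-1}A$ have a negative eigenvalue. Hence $\Phi$ is stable neither on $\OTD$ nor on $\OLS$, and the mean dynamics of all three algorithms diverge from almost every starting point.

Our lower bounds use \emph{star problems}, modeled on the example of \citet{baird}. Given $\mu$ and a state called the hub, the actions are the states, and action $a$ leads to state $a$. The behavior policy draws its action from $\mu$, and the target policy always chooses the hub. Thus $(Bv)(s)=\beta v(\text{hub})$ for all $s$.

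\paragraph{Random features.}
From now on $\Phi=G/\sqrt p$, where the columns $g_1,\dots,g_p\in\R^N$ of $G$ are independent of each other and of the trajectory. The MDP and the policies are fixed before $G$ is drawn, and all probabilities refer to this draw.

\section{Stability with arbitrary random features}
\label{sec:general}

In this section $0<\eta\le1$, and the $g_a$ are copies of a random vector $g\in[-1,1]^N$ whose coordinates may depend on each other in any way. As $p$ grows, $\hat K=\Phi\Phi^T$ tends to the kernel $K=\E gg^T$. Some assumption on $K$ is needed, since a deterministic $g$ reproduces the classical counterexamples. We set
\[
R(\zeta,w)=\zeta(\zeta I+KM_w)^{-1},\qquad \Gamma(\mathcal Z)=\max\Big\{1,\ \sup_{\mathcal Z}\|R(\zeta,w)\|_\infty\Big\},
\]
with $\Gamma(\mathcal Z)=\infty$ if some inverse does not exist. We call $\Gamma(\mathcal Z)$ the \emph{gain}. It quantifies the stability of the infinite-width algorithm, whose solution $V_\infty$ satisfies $V^\pi-V_\infty=R(\eta,1)V^\pi$.

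With $L=(\zeta I+KD)^{-1}KD$ we have $R=(I-wLB)^{-1}(I-L)$. This gives bounds that hold for every target policy.
\begin{itemize}
\item If $K$ is diagonal, then $\Gamma(\Omega)\le h$.
\item If $\Lambda=\|(\eta I+KD)^{-1}KD\|_\infty<1/\beta$, then $\Gamma(\OLS)\le(1+\Lambda)/(1-\beta\Lambda)$.
\item If $K^{-1}$ has nonpositive off-diagonal entries and nonnegative row sums, then the matrix $(D+\eta K^{-1})^{-1}D$ is substochastic, that is, an averager in the sense of \citet{gordon}. So $\Lambda\le1$ and $\Gamma(\OLS)\le2h$ for every $\mu$.
\end{itemize}
The last case contains the regularized inverse Laplacian of any graph on the states. It also contains the kernel $\frac12e^{-|x_s-x_{s'}|}$ for distinct reals $x_s$, which is produced by Fourier features with Cauchy frequencies.

\subsection{A sufficient width}

When $p$ is below $\eta^{-2}$, the relative perturbation caused by $\hat K-K$ may have a large norm. We will show that its square is nevertheless small. This rests on the following lemma.

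\begin{lemma}\label{lem:square}
Let $(x_a,y_a)_{a\le p}$ be i.i.d.\ in $\CC^n\times\R^n$, with $\|x_a\|\le\bar x$, $\|y_a\|\le\bar y$ and $\E y_ay_a^T\preceq I$. Let $\xi_a=x_ay_a^T-\E x_ay_a^T$ and $W=\frac1p\sum_a\xi_a$. For $2\le q\le p/\bar y^2$ and every deterministic matrix $Q$ with $n$ rows,
\[
\|WQ\|_{L^q}\le C\bar x\sqrt{q/p}\,\|Q\|_F,\qquad \|W^2\|_{L^q}\le C\bar x^2\bar y\,q/p .
\]
\end{lemma}

\begin{proof}
Consider at most $p$ independent centered variables in a Hilbert space, with norms at most $u$ and second moments at most $v^2$. By the Hoeffding and Bernstein inequalities of \citet{pinelis}, the $L^q$ norm of their sum is at most $Cu\sqrt{qp}$, and at most $C(v\sqrt{qp}+qu)$. We have $\|\xi_aQ\|_F\le2\bar x\bar y\|Q\|_F$ and $\E\|\xi_aQ\|_F^2\le\bar x^2\|Q\|_F^2$. Since $q\bar y\le\sqrt{qp}$, every set of indices $J$ satisfies
\begin{equation}\label{eq:partial}
\Big\|\sum_{a\in J}\xi_aQ\Big\|_{L^q}\le C\bar x\sqrt{qp}\,\|Q\|_F,\qquad \Big\|\sum_{a\in J}\xi_a\Big\|_{L^q}\le C\bar x\bar y\sqrt{qp}.
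\end{equation}
This proves the first claim.

For a uniformly random subset $J$, we have $\sum_{a\ne a'}\xi_a\xi_{a'}=4\E_J(\sum_{a\in J}\xi_a)(\sum_{a\notin J}\xi_a)$. Given $J$, the two factors are independent. Conditioning on the second one and using both parts of \eqref{eq:partial} bounds the $L^q$ norm by $C\bar x^2\bar yqp$.

It remains to treat $\sum_a\xi_a^2$. By the Cauchy--Schwarz inequality and $\E y_ay_a^T\preceq I$, every random vector $f$ satisfies $\|\E fy_a^T\|_F^2\le\E\|f\|^2$. Hence $m=\E x_ay_a^T$ has Frobenius norm at most $\min(\bar x,\bar x\bar y)$, and
\[
\|\E\xi_a^2\|_F=\big\|\E[(y_a^Tx_a)x_ay_a^T]-m^2\big\|_F\le2\bar x^2\bar y .
\]
Finally, $\|\sum_a(\xi_a^2-\E\xi_a^2)\|_{L^q}\le C\bar x^2\bar y^2\sqrt{qp}\le C\bar x^2\bar yp$. Add the three contributions and divide by $p^2$.
\end{proof}

\begin{theorem}\label{th:gen}
Let $\Gamma=\Gamma(\mathcal Z)<\infty$ and $0<\delta<1/2$. If
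\[
p\ \ge\ C\,\Gamma^2\,\eta^{-3/2}\log(\Gamma h/\delta),
\]
then $\Phi$ is stable on $\mathcal Z$ with probability at least $1-\delta$. If moreover $(\eta,1)\in\mathcal Z$, then for each distribution $\nu$ on the states, with probability at least $1-\delta$,
\[
|\nu^T(\Phi\theta^*-V_\infty)|\le C\left(\Gamma^2\sqrt{\frac{\log(1/\delta)}{\eta p}}+\Gamma^3\,\frac{\log(1/\delta)}{\eta^{3/2}p}\right)\|V^\pi\|_\infty .
\]
\end{theorem}

\begin{proof}
\emph{A neighborhood with bounded gain.} Fix $(\zeta_0,w_0)\in\mathcal Z$, and let $r=|\zeta_0|$ and $R_0=R(\zeta_0,w_0)$. We have $\zeta I+KM_w=(\zeta_0I+KM_{w_0})(I+E)$, where
\[
E=\frac{\zeta-\zeta_0}{\zeta_0}R_0-(w-w_0)(I-R_0)(I-w_0B)^{-1}B .
\]
On the polydisc $|\zeta-\zeta_0|\le r/(4\Gamma)$, $|w-w_0|\le1/(8\Gamma h)$, we get $\|E\|_\infty\le1/2$ and so $\|R\|_\infty\le3\Gamma$.

\emph{A change of basis.} Write $F=I-wB$. On this polydisc, $\zeta I+\Phi^TM_w\Phi$ is invertible if and only if the matrix
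\begin{equation}\label{eq:factor}
\zeta I+F\hat KD=(\zeta I+FKD)\big(I+\zeta^{-1}FR(\hat K-K)D\big)
\end{equation}
is invertible. The first factor is invertible because $\zeta I+KDF$ is. Let $H=(rI+D^{1/2}KD^{1/2})^{1/2}$ and
\[
x(v)=\zeta^{-1}HD^{1/2}FRv,\qquad y(v)=H^{-1}D^{1/2}v .
\]
Conjugation by $HD^{1/2}$ turns the second factor into $I+W$, where $W$ is the matrix of Lemma~\ref{lem:square} for $x_a=x(g_a)$ and $y_a=y(g_a)$. By the choice of $H$, we have $\|y_a\|^2\le1/r$ and $\E y_ay_a^T\preceq I$. If $\|v\|_\infty\le1$ and $f=FRv$, then $\|f\|_\infty\le C\Gamma$ and $KDf=\zeta(I-R)v$. Therefore
\begin{equation}\label{eq:xbound}
\|x(v)\|^2=|\zeta|^{-2}\big(rf^*Df+f^*DKDf\big)\le C\Gamma^2/r .
\end{equation}
For $2\le q\le\eta p$, the lemma gives $\|W^2\|_{L^q}\le C\Gamma^2q/(r^{3/2}p)$ at each point of the polydisc.

\emph{Uniformity.} The matrix $W^2$ is holomorphic in $(\zeta,w)$. By Cauchy's formula, the supremum of $\|W^2\|_F$ on the polydisc of half radii is at most four times its mean on the boundary torus of the full polydisc. So this supremum obeys the same $L^q$ bound, with a larger constant. Whenever $\|W^2\|_F<1$, the matrix $I+W$ is invertible.

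For $j\ge0$, the part of $\mathcal Z$ where $2^j\eta\le|\zeta|<2^{j+1}\eta$ is covered by $C\Gamma^4h^2$ half polydiscs centered in it. By Markov's inequality, stability fails with probability at most
\[
\sum_{j\ge0}C\Gamma^4h^2\Big(\frac{C\Gamma^2q}{2^{3j/2}\eta^{3/2}p}\Big)^q .
\]
Take for $q$ a large multiple of $\log(\Gamma h/\delta)$. The assumption on $p$ makes this sum at most $\delta$ and ensures $q\le\eta p$.

\emph{The error.} Work at $(\eta,1)$ with $r=\eta$, and let $f=(\eta I+FKD)^{-1}FV^\pi$ and $\hat f=(\eta I+F\hat KD)^{-1}FV^\pi$. Then $FV_\infty=FV^\pi-\eta f$ and $F\Phi\theta^*=FV^\pi-\eta\hat f$. With \eqref{eq:factor}, this gives
\[
\nu^T(\Phi\theta^*-V_\infty)=\nu^TR(\hat K-K)D\hat f=\omega^T(I+W)^{-1}x(V^\pi),
\]
where $\omega$ is the centered average of the vectors $(\nu^TRg_a)y_a$.

Append the coordinate $\eta^{-1/2}\nu^TRg_a$ to $x_a$ and a zero to $y_a$. Apply Lemma~\ref{lem:square} to these vectors, with $q=2+\log(1/\delta)$ and with $Q$ equal to $x(V^\pi)$ followed by a zero. Put $\epsilon_1=\Gamma\sqrt{q/(\eta p)}$ and $\epsilon_2=\Gamma^2q/(\eta^{3/2}p)$. With probability at least $1-\delta$,
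\[
\|Wx(V^\pi)\|+\eta^{-1/2}|\omega^Tx(V^\pi)|\le C\epsilon_1\|x(V^\pi)\|,\qquad \|W^2\|+\eta^{-1/2}\|\omega^TW\|\le C\epsilon_2\le\tfrac12 .
\]
Now $(I+W)^{-1}=I-W(I-W^2)^{-1}(I-W)$ and $\epsilon_1^2\le\epsilon_2\le1$. The error is thus at most $C\sqrt\eta(\epsilon_1+\epsilon_2)\|x(V^\pi)\|$, and \eqref{eq:xbound} concludes.
\end{proof}

The distribution $\nu$ is arbitrary. It may be concentrated on a state that the behavior policy hardly ever visits.

\subsection{A matching necessary width}

The exponent $3/2$ cannot be lowered, even for the best-behaved kernel.

\begin{theorem}\label{th:genlow}
Let $\lambda<1$ and $0<\eta\le c$. There are a star problem and a random vector $g\in[-1,1]^N$ with $K=I/2$, hence $\Gamma(\Omega)\le h$, such that for each $p$ with
\[
C\eta^{-1}\le p\le c\,\beta\,\eta^{-3/2},
\]
$\Phi$ is unstable with probability at least $1-C\sqrt\eta$.
\end{theorem}

\begin{proof}
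Let $n$ be an odd integer in $[c_1/\eta,2c_1/\eta]$, where $c_1\le1/8$ is a small constant chosen below. The states are the hub $0$, the core states $1,\dots,n$, and $m$ further states. Each core state has mass $1/(2n)$, and the other $m+1$ states share the remaining mass equally. Draw independent uniform signs $\varepsilon_s$. Let $U=\varepsilon_0(\varepsilon_1+\dots+\varepsilon_n)$, and let $\chi$ be the indicator of $U<0$. Set
\[
g(s)=\varepsilon_s/\sqrt2\quad(s\le n),\qquad g(s)=\chi\varepsilon_s\quad(s>n).
\]
Then $K=I/2$.

Write $U_a,\chi_a$ for the copies attached to $g_a$. Let $E\in\R^{n\times p}$ collect the signs of the core, and $e\in\R^p$ those of the hub. Put $u=1/(2\eta p+1)$ and $T=I-u\diag(\chi_a)$. By the law of large numbers, almost surely as $m\to\infty$,
\[
4npA\ \longrightarrow\ 4np\eta\,T^{-1}+E^TE-\beta E^T\one e^T .
\]
The determinant of this limit has the sign of $1-\beta x$, where
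\[
x=e^T(4np\eta\,T^{-1}+E^TE)^{-1}E^T\one=k^T(4n\eta I+J)^{-1}\one,\qquad k=\frac{ETe}p,\quad J=\frac{ETE^T}p .
\]

Let $\tilde E$ be $E$ with the row $e^T$ added. Since $n\le p$, we have $\|\tilde E\tilde E^T/p-I\|\le C\sqrt{n/p}$ with probability at least $1-2\exp(-n)$ \citep[Th.~4.6.1]{vershynin18}. On this event, $\|k\|$ and $\|J-I\|$ are at most $\Delta=C_1(\sqrt{n/p}+u)$ for an absolute constant $C_1$. As $u\ge1/(3\eta p)$, we have $\Delta^2\le2C_1^2u(3n\eta+u)$. Taking $c_1$ small and $\eta p$ large ensures $2\Delta^2\le u/16$. Expanding the inverse then gives
\[
(1+4n\eta)\,x\ \ge\ \one^Tk-2\Delta^2\sqrt n\ \ge\ \one^Tk-u\sqrt n/16 .
\]

The variable $\one^Tk=\frac1p\sum_a(1-u\chi_a)U_a$ has variance at most $n/p$. Its mean is $u\E|U|/2$, which is at least $u\sqrt n/4$ by H\"older's inequality and $\E U^4\le3n^2$. By Chebyshev's inequality it exceeds $u\sqrt n/8$, except with probability $64/(pu^2)\le C\eta^2p\le C\sqrt\eta$. When both events hold,
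\[
x\ge\frac{u\sqrt n}{32}\ge\frac{\sqrt{c_1}}{96\,\eta^{3/2}p}>\frac1\beta .
\]
There are finitely many values of $p$ in the stated range. By Fatou's lemma, one sufficiently large $m$ works for all of them.
\end{proof}

The mechanism is a bias of finite width. Each feature is regularized by its own values on rarely visited states, which changes its weight in the kernel by a relative amount of order $1/(\eta p)$. Bootstrapping through the hub amplifies this change by $\eta^{-1/2}$.

\section{Stability with independent random features}
\label{sec:independent}

We now assume that all entries of $G$ are independent, with mean $0$, variance $1$ and $\E\exp(G_{sa}^2/\sigma^2)\le2$. Constants may depend on $\sigma$ only. Gaussian entries, random signs and centered uniform entries are examples. We allow $\eta=0$, in which case we assume $N>p$. Define $\kappa_0>0$, $\ell_s$ and $\tau$ by
\begin{equation}\label{eq:tau}
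\ell_s=\frac{\mu_s}{\mu_s+\kappa_0},\qquad \frac\eta{\kappa_0}+\frac1p\sum_s\ell_s=1,\qquad \tau=\frac1p\sum_s\ell_s^2\in(0,1).
\end{equation}
These quantities do not depend on the target policy. They are familiar from ridge regression with $p$ samples and covariance spectrum $\mu$, where $\kappa_0$ is the effective regularization and $1/(1-\tau)$ is the overfitting coefficient. For $\eta=0$, \citet[Cor.~1]{zhou} show that $\tau\to0$ is equivalent to the two effective-rank conditions that make the noise benign in \citet{bartlett}.

Two simple bounds are
\begin{equation}\label{eq:taubounds}
\tau\le\frac1{4\eta p},\qquad \tau\le4p\|\mu\|^2 .
\end{equation}
The first follows from $\ell_s^2\le\mu_s/(4\kappa_0)$ and $\kappa_0\ge\eta$. For the second we may assume $p\|\mu\|^2\le1/4$. Then $p\kappa_0\ge\sum_s\mu_s(1-\ell_s)\ge1-\|\mu\|\sqrt p\ge1/2$, and we use $\ell_s\le\mu_s/\kappa_0$.

\subsection{An upper bound for every problem}

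Squaring the perturbation does not reach the width $\eta^{-1}$, so we work with the determinant itself. For $Y\in\CC^{N\times N}$, let
\[
\Psi(Y)=p^{-p}e^{\tr Y}\det\begin{pmatrix}(p-\tr Y)I_p&G^TY\\-G&I_N-Y\end{pmatrix}.
\]
This is a random entire function with $\Psi(0)=1$. Two lemmata are needed. The first, proved in Appendix~\ref{app:moment}, bounds $\Psi$ on a ball whose radius does not depend on $N$.

\begin{lemma}\label{lem:moment}
For $q\ge2$, let $r_q=cp/\sqrt{q(p+q)}$. If $\|Y\|_F\le r_q$, then $\|\Psi(Y)\|_{L^q}\le6$.
\end{lemma}

The second, proved in Appendix~\ref{app:geometry}, is the only place where the Markov structure is used. It concerns the deterministic family
\[
\mathcal Y=\{Y(\kappa,w)=M_w(M_w+\kappa I)^{-1}\ :\ \re\kappa\ge\kappa_0/h,\ |w|\le1\}.
\]

\begin{lemma}\label{lem:geometry}
The family $\mathcal Y$ is well defined. With $\varrho=4h\sqrt{p\tau}$, it has the following properties.
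\begin{enumerate}
\item[(a)] Every $Y\in\mathcal Y$ satisfies $\|Y\|_F\le\varrho$.
\item[(b)] For each $(\zeta,w)\in\Omega$ there is $\kappa$ with $\re\kappa\ge\kappa_0/h$ and $p-\tr Y(\kappa,w)=p\zeta/\kappa$.
\item[(c)] For $0<\epsilon\le1$, $\mathcal Y$ has an $\epsilon\varrho$-net in Frobenius norm with at most $Ch^{15}\epsilon^{-5}$ points.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{th:ind}
For every MDP, every pair of policies as in Section~\ref{sec:background}, and all $\lambda\in[0,1]$ and $\eta\ge0$,
\[
\Pr(\Phi\text{ is not stable on }\Omega)\le Ch^{15}\exp\Big(-c\min\Big\{\frac1{h^2\tau},\sqrt{\frac p{h^2\tau}}\Big\}\Big).
\]
\end{theorem}

\begin{proof}
Take $(\zeta,w)\in\Omega$, and let $Y=Y(\kappa,w)$ be given by Lemma~\ref{lem:geometry}(b). The matrix $I-Y=\kappa(M_w+\kappa I)^{-1}$ is invertible, and $Y(I-Y)^{-1}=M_w/\kappa$. A Schur complement gives
\[
\Psi(Y)=e^{\tr Y}\kappa^{-p}\det(I-Y)\,\det(\zeta I+\Phi^TM_w\Phi).
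\]
So it suffices to show that $\Psi$ does not vanish on $\mathcal Y$.

Let $q$ be a small constant times the minimum in the statement. We may assume $q\ge10$, as the bound is trivial otherwise. Since $\varrho/r_q\le C(h\sqrt{\tau q}+hq\sqrt{\tau/p})$, this ratio can be made smaller than any prescribed constant. By Lemma~\ref{lem:moment} and Cauchy's estimate on complex lines,
\[
\|\Psi(Y)-\Psi(Y')\|_{L^q}\le12\|Y-Y'\|_F/r_q\qquad\text{if }\|Y\|_F,\|Y'\|_F\le r_q/2 .
\]
For $j\ge1$, take the net of Lemma~\ref{lem:geometry}(c) with $\epsilon=2^{-j}$, and let the net of index $0$ be $\{0\}$. Link each point to a nearest point in the preceding net. Summing along these chains and using the continuity of $\Psi$,
\[
\Big\|\sup_{\mathcal Y}|\Psi-1|\Big\|_{L^q}\le\sum_{j\ge1}(Ch^{15}2^{5j})^{1/q}\,\frac{24\cdot2^{-j}\varrho}{r_q}\le(Ch^{15})^{1/q}\,\frac{60\varrho}{r_q}.
\]
When $60\varrho/r_q\le1/e$, Markov's inequality shows that the supremum reaches $1$ with probability at most $Ch^{15}e^{-q}$.
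\end{proof}

The idea of locating eigenvalues through moments of a characteristic polynomial comes from \citet{bordenave}, who treat matrices with i.i.d.\ entries. \citet{mohanty} give non-asymptotic versions. Here the matrix is quadratic in the randomness, and its eigenvalues may spread over arbitrarily many scales.

\subsection{A lower bound for every behavior distribution}

The functional $\tau$ is the right one, as the next result shows. Its proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{th:indlow}
Let $G$ be Gaussian, $\lambda<1$, $N>2p$ and $p\tau\ge C/\beta^2$. In the star problem whose hub is a state of least mass under $\mu$, $\Phi$ is unstable with probability at least $\exp(-C/(\beta^2\tau))$.
\end{theorem}

In this range, for fixed $\gamma$ and $\lambda$ and small $\tau$, the worst-case probability of instability is therefore $\exp(-\Theta(1/\tau))$.

\begin{corollary}
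\begin{enumerate}
\item[(a)] Let $0<\eta\le1$, $0<\delta<1/2$ and $p\ge Ch^2\eta^{-1}\log(h/\delta)$. On every problem, with probability at least $1-\delta$, all three algorithms converge almost surely.
\item[(b)] Let $0<\eta\le c\beta^2$ and $p\ge1/\eta$. There is a problem on which Gaussian features are unstable with probability at least $\exp(-C\eta p/\beta^2)$.
\item[(c)] Fix $\gamma$ and $\lambda<1$, and consider Gaussian features and a sequence of triples $(\mu,p,\eta)$ with $p\to\infty$ and $N>2p$. The probability of stability on $\Omega$ tends to $1$, uniformly over the problems with behavior distribution $\mu$, if and only if $\tau\to0$. The same holds for $\OTD$ and for $\OLS$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorem~\ref{th:ind}, \eqref{eq:taubounds} and Proposition~\ref{prop:conv}. For (b), give mass $1/(2n)$ to each of $n=\lfloor1/\eta\rfloor$ states, and spread the rest over $2p$ other states. By \eqref{eq:tau}, $\kappa_0\le\eta+1/p\le2\eta$. So $\ell_s\ge1/5$ on the first $n$ states, $p\tau\ge1/(50\eta)$, and Theorem~\ref{th:indlow} applies. For (c), use Theorem~\ref{th:ind} if $\tau\to0$. Otherwise use Theorem~\ref{th:indlow} along a subsequence on which $\tau$ is bounded below.
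\end{proof}

Consider $\eta=0$, with $\gamma$ and $\lambda$ fixed. By \eqref{eq:taubounds}, instability is rare as soon as $p$ is small compared with the effective number of states $1/\|\mu\|^2$, whatever the target policy. This supports the observation of \citet{geist}, although their features were not centered.

Many states are not enough in general. For $\mu_s\propto s^{-a}$ with $a>0$, we have $\ell_s=1/(1+(s/k)^a)$ for some $k>0$. Let $p\to\infty$ and $N/p\to\infty$. If $a\le1$, the equation $\sum_s\ell_s=p$ forces $k=o(p)$, and $\tau\to0$. If $a>1$, then $k$ is of order $p$, and $\tau$ stays bounded below. The threshold is thus Zipf's law.

\section{Conclusion and Future Work}
\label{sec:conclusion}

We have determined how the width needed for stable off-policy learning grows as the weight decay vanishes. It is of order $\eta^{-3/2}$ for arbitrary bounded features with a bounded gain, and of order $\eta^{-1}$ for independent features on every problem. In the latter case, the worst-case probability of instability is governed by the overfitting functional $\tau$.

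Several questions remain. We have not optimized the dependence on $h$ and $\Gamma$. In particular, the bound of Theorem~\ref{th:ind} does not vanish as $\lambda\to1$. Our lower bounds concern the mean dynamics of the algorithms. Finally, the target policy is fixed before the features are drawn, so the results do not cover control with a greedy policy.

\appendix

\section{Proof of Proposition~\ref{prop:conv} (Convergence of the algorithms)}
\label{app:conv}

\citet{yu} proves, for any features and rewards, that almost surely
\begin{equation}\label{eq:yu}
\frac1n\sum_{i\le n}z_i\Delta\phi_i^T\to\Phi^TM\Phi,\qquad \frac1n\sum_{i\le n}z_i\rho_ir_i\to b .
\end{equation}
If $\Sigma$ is invertible, the ergodic theorem gives $iN_i\to\Sigma^{-1}$. Let $e_i=\theta_i-\theta^*$. For LSPE($\lambda$) we get $e_i=(I-\Sigma^{-1}A+o(1))e_{i-1}+o(1)$. The limit matrix is a contraction in some norm, so $e_i\to0$.

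For the two other algorithms we use a rescaling argument in the spirit of \citet{borkar} and \citet{liu}. Let $c_{ki}=(\gamma\lambda)^{i-k}\rho_k\cdots\rho_{i-1}$ and $\bar z_i=\sum_{k\le i}c_{ki}\ge1$. Apply \eqref{eq:yu} with the constant feature $1$ and the constant reward $1$. Since $\bar z_i=\bar z_i(1-\gamma\rho_i)+\gamma\bar z_i\rho_i$, the averages of $\bar z_i$ tend to $1/(1-\gamma\lambda)$. The ergodic theorem applies to the $l$ most recent terms of $\bar z_i$. Subtracting them, we obtain for all $l\ge0$
\begin{equation}\label{eq:tail}
\frac1n\sum_{i\le n}\sum_{k\le i-l}c_{ki}\to\frac{(\gamma\lambda)^l}{1-\gamma\lambda}.
\end{equation}

Fix a trajectory on which all these limits hold. Both recursions have the form
\begin{equation}\label{eq:rec}
e_i=e_{i-1}+\frac1iJ_i\big(u_i(\theta^*)-(z_i\Delta\phi_i^T+\eta I)e_{i-1}+d_i\big),\qquad J_i\to J .
\end{equation}
For TD($\lambda$), $J=\alpha I$ and $d_i=0$. For FPKF($\lambda$), $J=\Sigma^{-1}$ and $d_i=\sum_{k\le i}c_{ki}\phi_k\Delta\phi_i^T(e_{i-1}-e_{k-1})$. In both cases the eigenvalues of $JA$ have positive real parts, and the averages of $u_i(\theta^*)$ tend to $0$.

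Let $m_n=1+\max_{i\le n}\|e_i\|$ and $x_n(t)=e_{\lfloor nt\rfloor}/m_n$ for $0<t\le1$. For $i\le n$ we have $\|e_i-e_{i-1}\|\le C'm_n\bar z_i/i$, where $C'$ may depend on the trajectory and the problem. By \eqref{eq:tail} with $l=0$, the functions $x_n$ are asymptotically equicontinuous on each interval $[u,1]$ with $u>0$. Hence every subsequence has a further subsequence that converges, locally uniformly, to a continuous function $x$ with $\|x(t)\|\le1$.

Along such a subsequence, sum \eqref{eq:rec} over $nu<i\le nv$, where $0<u<v\le1$, and divide by $m_n$. In $d_i$, the terms with $k>i-l$ contribute $o(1)$, by the continuity of $x$. By \eqref{eq:tail}, the other terms contribute $O((\gamma\lambda)^l/u)$, and $l$ is arbitrary. For the rest of the sum, approximate $1/t$ and $x(t)/t$ by step functions and use \eqref{eq:yu}. This is allowed because the averages of $\bar z_i$ are bounded. We obtain
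\[
x(v)-x(u)=-\int_u^vJAx(t)\,\frac{dt}t .
\]
Thus $x(1)=\exp(JA\log u)\,x(u)$, and letting $u\to0$ gives $x(1)=0$.

It follows that $e_n/m_n\to0$. If $m_n$ were unbounded, $\|e_n\|/m_n$ would tend to $1$ along the record times. So $m_n$ is bounded and $e_n\to0$. \qed

\section{Proof of Lemma~\ref{lem:moment} (Moments of the determinant)}
\label{app:moment}

Write $X\le_{cx}X'$ if $\E F(X)\le\E F(X')$ for every nonnegative convex function $F$. By Jensen's inequality, any conditional expectation of $X'$ is dominated by $X'$ in this order. If $X$ is centered, $tX$ increases in this order with $t\ge0$. We first record a variant of the standard decoupling and Gaussian comparison argument \citep[Ch.~6]{vershynin18}.

\begin{lemma}\label{lem:cx}
Let $g$ be a column of $G$, and let $u,u',v$ be independent standard Gaussian vectors in $\R^N$. Then $gg^T-I\le_{cx}C_0(u+\mathrm iu')v^T$, where $C_0$ depends only on $\sigma$.
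\end{lemma}

\begin{proof}
Let $\xi,\xi'$ be symmetric scalar variables with $\Pr(|\xi|>t)\le m\Pr(|\xi'|>t)$ for all $t>0$, where $m\ge1$. Then $\xi\le_{cx}m\xi'$. Indeed, let $\delta$ be an independent Bernoulli variable with mean $1/m$. We have $\xi=\E[m\delta\xi\mid\xi]$, the variable $|\delta\xi|$ is stochastically smaller than $|\xi'|$, and $F(t)+F(-t)$ is nondecreasing on $\R_+$.

Now $\Pr(|u_s|>t)\ge ce^{-t^2}$ and $\Pr(|u_sv_s|>t)\ge ce^{-2t}$. After symmetrization with an independent copy, this yields $g_s\le_{cx}Cu_s$ and $g_s^2-1\le_{cx}Cu_sv_s$.

Let $E$ be a diagonal matrix with independent uniform entries in $\{0,1\}$, and let $g'$ be an independent copy of $g$. The off-diagonal part of $gg^T$ is $4\E_E[Egg^T(I-E)]$. Given $E$, the matrix in brackets has the law of $Egg'^T(I-E)$, which is a conditional expectation of $gg'^T$. Replacing the coordinates of $g$ and $g'$ one at a time shows that the off-diagonal part is dominated by $Cuv^T$.

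Likewise, the diagonal part of $gg^T-I$ is dominated by $C\diag(u_sv_s)$. This matrix is the average over $E$ of $C(2E-I)uv^T(2E-I)$, so it is dominated by $Cuv^T$. By convexity, $gg^T-I\le_{cx}2Cuv^T$. Finally, $uv^T$ is a conditional expectation of $(u+\mathrm iu')v^T$.
\end{proof}

\paragraph{An exact expansion.}
Assume $Y\ne0$. Put $x=p-\tr Y$ and $f(X)=\det(I-Y+XY)$, and let $\partial_X$ be the derivative in the direction $X$. The polynomial $f$ is affine along every rank-one direction. As for the mixed characteristic polynomials of \citet{mss}, it follows that the block determinant in $\Psi$ equals
\[
x^pf(GG^T/x)=\prod_{a=1}^p(x+\partial_{g_ag_a^T})f(0),
\]
the case $x=0$ being obtained by continuity. Write $g_ag_a^T=I+X_a$ and
\[
S_k(t)=\sum_{J\subset\{1,\dots,p\},\,|J|=k}\Big(\prod_{a\in J}\partial_{X_a}\Big)f(tI).
\]
The block determinant is then $\sum_k(x+\frac d{dt})^{p-k}S_k(0)$. Its $k$-th term is the derivative of order $p-k$ of $e^{xt}S_k(t)$ at $0$. By Cauchy's formula, with $t=e^{\mathrm i\vartheta}$,
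\begin{equation}\label{eq:expansion}
\Psi(Y)=\frac{e^p}{p^p}\sum_{k=0}^p(p-k)!\int_{-\pi}^{\pi}t^{k-p}\,e^{p(t-1)}\,e^{-(t-1)\tr Y}S_k(t)\,\frac{d\vartheta}{2\pi}.
\end{equation}

\paragraph{The term of order $k$.}
The variable $S_k(t)$ is affine in each $X_a$. By Lemma~\ref{lem:cx}, its $L^q$ norm does not decrease when we replace the $X_a$, one at a time, by $C_0u_av_a^T$. Here the $u_a$ are the columns of a matrix $U$ whose entries have independent standard Gaussian real and imaginary parts. The $v_a$ are the columns of an independent real standard Gaussian matrix $V$.

Let $Q=I+(t-1)Y$, which is invertible for all but finitely many $t$, and let $H=YQ^{-1}$. Let $e_k$ denote the sum of the principal minors of order $k$. After the replacement, $S_k(t)$ becomes $C_0^k$ times the coefficient of $\xi^k$ in $f(tI+\xi UV^T)$. Hence
\[
\|S_k(t)\|_{L^q}\le C_0^k\,|\det Q|\,\|e_k(V^THU)\|_{L^q}.
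\]

By the Cauchy--Binet formula, $e_k(V^THU)=\sum_{|J|=|J'|=k}\det V_{J,J'}\det(HU)_{J,J'}$. The minors of $V$ are orthogonal polynomials of degree $k$, each with second moment $k!$. By hypercontractivity, the $L^q$ norm of a Gaussian polynomial of degree $k$ is at most $q^{k/2}$ times its $L^2$ norm \citep[Th.~5.10]{janson}. Applying this given $U$, we get
\[
\|e_k(V^THU)\|_{L^q}^2\le q^kk!\,\|e_k(HUU^*H^*)\|_{L^{q/2}} .
\]
On the right, unitary invariance lets us replace $H$ by the diagonal matrix of its singular values $\sigma_i$. Hadamard's inequality then bounds $e_k(HUU^*H^*)$ by $\sum_{|J|=k}\prod_{i\in J}\sigma_i^2\|U_{i,\cdot}\|^2$. The squared row norms are independent $\chi^2_{2p}$ variables, with $L^{q/2}$ norm at most $2p+q$. Therefore
\[
\|e_k(V^THU)\|_{L^q}^2\le\big(q(2p+q)\big)^kk!\,e_k(H^*H).
\]

A positive semidefinite matrix $X$ satisfies $\det X\le\exp\tr(X-I)$. So for $\xi>0$,
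\[
\xi^k|\det Q|^2e_k(H^*H)\le\det(Q^*Q+\xi Y^*Y)\le|e^{(t-1)\tr Y}|^2\exp\big((|t-1|^2+\xi)\|Y\|_F^2\big).
\]
Take $\xi=k/\|Y\|_F^2$, or let $\xi\to0$ if $k=0$. With $k!\le k^k$, we obtain
\begin{equation}\label{eq:termk}
\|e^{-(t-1)\tr Y}S_k(t)\|_{L^q}\le\big(C\|Y\|_F\sqrt{q(p+q)}\big)^k\exp\big(|t-1|^2\|Y\|_F^2/2\big).
\end{equation}

\paragraph{Summation.}
On the unit circle, $|e^{p(t-1)}|=e^{-p|t-1|^2/2}$ and $|t-1|\ge2|\vartheta|/\pi$. Taking $c\le1$ in the definition of $r_q$ ensures $\|Y\|_F^2\le p/2$, and $\int e^{-p|t-1|^2/4}\frac{d\vartheta}{2\pi}\le p^{-1/2}$. Moreover, $e^pp^{-p}p!\le e\sqrt p$ and $p!/(p-k)!\ge(p!)^{k/p}\ge(p/e)^k$. Inserting \eqref{eq:termk} in \eqref{eq:expansion} gives
\[
\|\Psi(Y)\|_{L^q}\le e\sum_{k\ge0}\Big(\frac{C\|Y\|_F\sqrt{q(p+q)}}p\Big)^k .
\]
This is at most $2e<6$ when $c$ is small enough. \qed

\section{Proof of Lemma~\ref{lem:geometry} (The family of resolvents)}
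\label{app:geometry}

Put $a=\kappa_0/h$ and $L_s(\kappa)=\mu_s/(\mu_s+\kappa)$, and let $L=\diag(L_s(\kappa))$. For $\re\kappa\ge a$ we have $|L_s(\kappa)|\le L_s(a)\le\min(1,h\ell_s)$. So $M_w+\kappa I=(D+\kappa I)(I-wLB)$ is invertible, and
\begin{equation}\label{eq:LT}
Y(\kappa,w)=LT,\qquad T=(I-wBL)^{-1}(I-wB),\qquad\|T\|_\infty\le2h .
\end{equation}

\paragraph{Part (a).}
By \eqref{eq:LT}, each row of $Y$ has $\ell_1$ norm at most $2h$. Diagonal dominance gives $\|(M_w+\kappa I)^{-1}\|_\infty\le1/a$, so the $\ell_1$ norm of row $s$ is also at most $2\mu_s/a$. It is thus at most $2h\min(1,\mu_s/\kappa_0)\le4h\ell_s$. Summing the squares gives the claim.

\paragraph{Part (b).}
Expand $(I-wLB)^{-1}$ as a sum over paths, and cut each path from $s$ to $s$ at its returns to $s$. This gives $[(I-wLB)^{-1}]_{ss}=1/(1-L_sf_s)$, where
\[
f_s=\sum_{n\ge1}w^n\sum_{s_1,\dots,s_{n-1}\ne s}B_{ss_1}L_{s_1}B_{s_1s_2}\cdots L_{s_{n-1}}B_{s_{n-1}s}.
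\]
The first-return probabilities of the stochastic matrix $B/\beta$ sum to at most $1$. So $|f_s|\le\beta$, which is also true if $\beta=0$. With $m_s=\mu_s(1-f_s)$ we obtain
\[
Y_{ss}=\frac{m_s}{\kappa+m_s},\qquad\re m_s\ge\mu_s/h,\qquad|m_s|\le2\mu_s .
\]
A direct computation gives $\kappa Y_{ss}=\kappa|Y_{ss}|^2+m_s|1-Y_{ss}|^2$. Therefore
\[
\re(\kappa Y_{ss})\ge\frac1h\min_{y\in\CC}\big(\kappa_0|y|^2+\mu_s|1-y|^2\big)=\frac{\kappa_0\ell_s}h .
\]
Also, $|\kappa Y_{ss}|=|1/\kappa+1/m_s|^{-1}\le1/\re(1/m_s)\le4h\mu_s$.

By \eqref{eq:tau}, the continuous map $\kappa\mapsto\zeta+\frac\kappa p\tr Y(\kappa,w)$ thus sends the half-plane $\re\kappa\ge a$ into a bounded subset of itself. Brouwer's theorem provides a fixed point, which is the required $\kappa$.

\paragraph{Part (c).}
Let $J=(I-B)^{-1}B/h$, a substochastic matrix, and $\omega_s=1+\sum_{s'}\ell_{s'}^2J_{s's}$. Take two values $\kappa,\kappa'$ with the same $w$, and use primes for the matrices attached to $\kappa'$. Then
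\[
Y-Y'=(L-L')T+L'(I-wBL)^{-1}wB(L-L')T' .
\]
Row $s$ of the last term has $\ell_1$ norm at most $2h^3\ell_s\sum_{s'}J_{ss'}|L_{s'}-L'_{s'}|$. By Jensen's inequality,
\[
\|Y-Y'\|_F\le4h^3\Big(\sum_s\omega_s|L_s(\kappa)-L_s(\kappa')|^2\Big)^{1/2}.
\]

Write $\kappa=re^{\mathrm i\vartheta}$ and $\kappa'=r'e^{\mathrm i\vartheta'}$. In the region $r\ge a$, $|\vartheta|\le\pi/2$, we have $|dL_s/d\kappa|\le2\mu_s/(\mu_s+r)^2$. Integrating along a radius and an arc yields
\[
|L_s(\kappa)-L_s(\kappa')|\le2|L_s(r)-L_s(r')|+2L_s(a)|\vartheta-\vartheta'| .
\]
For $r\le r'$ we have $(L_s(r)-L_s(r'))^2\le L_s(r)^2-L_s(r')^2$. The function $v(r)=\sum_s\omega_sL_s(r)^2$ is decreasing, with $v(a)\le2h^2p\tau$. Hence
\[
\|Y-Y'\|_F\le8h^3\Big(\sqrt{|v(r)-v(r')|}+\sqrt{v(a)}\,|\vartheta-\vartheta'|\Big).
\]
Finally, $\partial_wT=(I-wBL)^{-1}B(LT-I)$ satisfies $\|\partial_wT\|_\infty\le3h^2$. So $Y$ is $3h^3\sqrt{p\tau}$-Lipschitz in $w$.

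Cut the range of $v$ into $n^2$ equal intervals, the range of $\vartheta$ into $n$ equal intervals, and the unit disc into $Cn^2$ cells of diameter $1/n$. This covers $\mathcal Y$ by $Cn^5$ sets of diameter at most $Ch^3\varrho/n$. Take $n=\lceil Ch^3/\epsilon\rceil$. \qed

\section{Proof of Theorem~\ref{th:indlow} (Instability of the star)}
\label{app:lower}

Let $\psi_s\in\R^p$ be the rows of $G$. Call the hub $0$, and let $S'$ be the set of the other states. Since $p\ge p\tau\ge C$, we may assume that $p$ is large. Put
\[
Q=p\eta I+\sum_{s\in S'}\mu_s\psi_s\psi_s^T,\qquad v_s=\mu_sQ^{-1}\psi_s,\qquad v=\sum_{s\in S'}v_s .
\]
Then $pA=Q+((1-\beta)\mu_0\psi_0-\beta Qv)\psi_0^T$. So $\det A$ has the sign of
\begin{equation}\label{eq:sign}
1+(1-\beta)\mu_0\psi_0^TQ^{-1}\psi_0-\beta\psi_0^Tv .
\end{equation}
We show that $\|v\|^2\ge c\tau$ with constant probability, and then use the independence of $\psi_0$. The first part is akin to the lower bound on the variance in \citet{bartlett}.

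\paragraph{A larger regularization.}
Define $\kappa_1>\kappa_0$ and $\tilde\ell_s=\mu_s/(\mu_s+\kappa_1)$ by $\eta/\kappa_1+\frac1p\sum_s\tilde\ell_s=1/4$. Let $\xi$ be a random variable that takes the value $\mu_s$ with weight $\ell_s/p$, and the value $0$ with weight $\eta/\kappa_0$. The functions $f_1(\xi)=(\xi+\kappa_0)/(\xi+\kappa_1)$ and $f_2(\xi)=\xi/(\xi+\kappa_0)$ are increasing, with means $1/4$ and $\tau$. By Chebyshev's association inequality,
\[
\frac1p\sum_s\tilde\ell_s^2=\E[f_1^2f_2]\ge\E[f_1^2]\,\E[f_2]\ge\frac\tau{16}.
\]
Since the hub has least mass, $\sum_{s\in S'}\tilde\ell_s^2\ge p\tau/32$.

Call a state heavy if $\mu_s>\kappa_1$, and light otherwise. There are at most $p/2$ heavy states. Light states satisfy $\mu_s\le2\kappa_1\tilde\ell_s$, so $p\eta+\sum_{\text{light}}\mu_s\le\kappa_1p/2$.

\paragraph{The norm of $v$.}
Fix $s\in S'$. The matrix $Q_s=Q-\mu_s\psi_s\psi_s^T$ is almost surely positive definite. Let $u$ be the projection of $\psi_s$ on the orthogonal complement of the rows of the other heavy states of $S'$. This space has dimension at least $p/2$. So with probability at least $3/4$, we have $\|u\|^2\ge p/4$ and $\|\psi_s\|^2\le2p$.

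The vector $u$ is independent of the other light rows, so $\E[u^TQ_su/\|u\|^2]\le\kappa_1p/2$. This ratio is thus at most $2\kappa_1p$ with probability at least $3/4$. Both events hold with probability at least $1/2$, and then
\[
x:=\psi_s^TQ_s^{-1}\psi_s\ge\frac{\|u\|^4}{u^TQ_su}\ge\frac1{8\kappa_1},\qquad
\psi_s^Tv_s=\frac{\mu_sx}{1+\mu_sx}\ge\frac{\tilde\ell_s}8,\qquad
\|v_s\|^2\ge\frac{\tilde\ell_s^2}{128p}.
\]

A variable in $[0,1]$ with mean at least $1/2$ is at least $1/4$ with probability at least $1/3$. Apply this to the proportion of states $s$ for which these bounds hold, with weights $\tilde\ell_s^2$. It follows that $\sum_s\|v_s\|^2\ge2^{-14}\tau$ with probability at least $1/3$.

Multiplying the rows by independent uniform signs $\varepsilon_s$ preserves their law, the matrix $Q$ and the norms $\|v_s\|$. It turns $v$ into $\sum_s\varepsilon_sv_s$. Over the signs, the norm of this vector has second moment $\sum_s\|v_s\|^2$ and fourth moment at most $3(\sum_s\|v_s\|^2)^2$. By the Paley--Zygmund inequality, $\|v\|^2\ge c_1\tau$ with probability at least $1/36$, where $c_1=2^{-15}$.

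\paragraph{The hub.}
The least singular value of an $n\times p$ standard Gaussian matrix is at least $\sqrt n-\sqrt p-t$ with probability at least $1-2e^{-t^2/2}$ \citep[Cor.~5.35]{vershynin12}. Take $n=N-1\ge2p$ and $t=0.09\sqrt n$. With probability at least $1/72$, we then have both $\|v\|^2\ge c_1\tau$ and $Q\succeq\frac{2p}{25}\mu_0I$. Condition on rows in $S'$ with these two properties.

Let $t_0=40/(\beta\sqrt{c_1\tau})\ge1$. The assumption on $p\tau$ ensures $(t_0+1)^2\le p$. With probability at least $ce^{-2t_0^2}$, the component of $\psi_0$ along $v$ lies in $[t_0,t_0+1]$ and its orthogonal part has squared norm at most $2p$. On this event,
\[
\beta\psi_0^Tv\ge40,\qquad\mu_0\psi_0^TQ^{-1}\psi_0\le\frac{25}{2p}\cdot3p<38 ,
\]
so \eqref{eq:sign} is negative. Since $\beta^2\tau\le1$, the overall probability is at least $\exp(-C/(\beta^2\tau))$. \qed

\end{document}
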